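# Inducing Text Classification Rules with Exceptions under Topic Models: A Covering Algorithm and a Matching Statistical Query Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many documents are needed to induce, in polynomial time, a classifier of the form "assign $d$ to the category if it contains a positive term and no negative term". More generally, we consider rule lists with $k$ terms and $D$ layers of exceptions. We assume noise-free labels and documents drawn from an unknown bag-of-words model with $T$ topics. A covering algorithm, called Lift-Cover, learns such lists from $k^{2-2^{1-D}}$ documents, up to factors polynomial in $D$, $T$, the inverse error and the logarithms of the remaining parameters. The exponent is $3/2$ for positive and negative terms, and at most $2$ for any number of layers. For every fixed $D\ge2$, we prove that it is optimal among statistical query learners making polynomially many queries, even with only $D$ topics. In the same query model, covering learners that evaluate one term at a time need exponent $D$.

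## 1 Introduction

A rule-based text classifier decides the category of a document by testing for a few terms. Such terms are rarely reliable in all contexts, so useful rules have exceptions. The Olex-GA system of Pietramala, Policicchio, Rullo and Sidhu [19] induces classifiers of the form

$$c\leftarrow\Big(\bigvee_{t\in Pos}t\in d\Big)\wedge\neg\Big(\bigvee_{t\in Neg}t\in d\Big)\tag{1}$$

by a genetic search guided by the F-measure. Its authors found that it consistently beats their greedy learner. They attributed this to *attribute interaction*: the genetic search evaluates terms jointly, while the greedy search evaluates them one at a time.

A classifier (1) is a decision list with two layers, $Neg$ followed by $Pos$. Exceptions to the exceptions give further layers. If the list uses $k$ terms from a vocabulary of size $n$, exhaustive search needs only $O(k\log n)$ documents for constant error [8]. Efficient methods need more. The Winnow-type algorithm of Nevo and El-Yaniv [18] has a bound of $O(k^D\log n)$ for $D$ layers. Whether an efficient method can achieve $\mathrm{poly}(k,\log n)$ for any number of layers is a question going back to Blum [7].

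In this paper we determine how much the joint evaluation of terms can save when documents follow a *topic model*. Terms are then independent given the topic content of a document. The topics and their joint distribution are arbitrary and unknown, and the labels are given exactly by a rule list. Let

$$\omega_D=2-2^{1-D},\qquad\text{so that }\ \omega_1=1,\quad\omega_2=\tfrac32,\quad\omega_3=\tfrac74,\ \dots$$

We prove three results.

1. A polynomial-time covering algorithm, which looks only at single terms and pairs, learns $D$-layer lists from $\tilde O(k^{\omega_D})$ documents and arbitrary lists from $\tilde O(k^2)$ documents (Theorem 1). Here $\tilde O$ hides a polynomial in the number of topics, the inverse error, $D$ (in the first bound) and logarithms. For targets of the form (1), the output also has the form (1).
2. For fixed $D\ge2$, no statistical query learner with polynomially many queries achieves a smaller exponent, whatever hypotheses it uses (Theorem 2). This bound needs no complexity assumption.
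3. In the same query model, covering learners that evaluate one term at a time need exponent $D$ (Theorem 3).

Thus, in this model, pairs of terms lower the exponent from $D$ to $\omega_D$, and larger combinations lower it no further. The lower bounds do not cover algorithms that inspect individual documents.

After stating the problem (Section 2), we describe the algorithm (Section 3) and analyze it (Section 4). We then prove the lower bound (Section 5) and make the comparison with greedy covering (Section 6). Finally, we discuss related work (Section 7) and conclude.

## 2 Basic Definitions and Problem Statement

We are given:

1. a vocabulary $V$ of $n\ge2$ terms, a *document* being a set $d\subseteq V$;
2. a source of independent documents, each with a label $y\in\{0,1\}$, where $y=1$ means membership in the category;
3. upper bounds $k$, $T$ and $L\ge2$ on the parameters defined below.

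A *rule list* is a sequence $(t_1,b_1),(t_2,b_2),\dots$ of distinct terms with labels. A document receives the label of the first listed term that it contains, or $0$ if there is none.

A *$D$-layer list* consists of disjoint, possibly empty, sets of terms $P_1,\dots,P_D$, in this order. The terms of $P_j$ have label $1$ if $D-j$ is even, and $0$ otherwise. Classifier (1) is the case $D=2$, with $P_1=Neg$ and $P_2=Pos$.

A *$(T,L)$-topic model* consists of probability distributions $\varphi_1,\dots,\varphi_T$ on $V$ and a random vector $\theta\in[0,L]^T$ with an arbitrary distribution. Given $\theta$, the terms occur independently, term $t$ with probability

$$p_t(\theta)=1-\exp\Big(-\sum_{j=1}^T\theta_j\varphi_j(t)\Big).\tag{2}$$

Here $\theta_j$ is the expected number of words drawn from topic $j$. The definition includes Latent Dirichlet Allocation with Poisson document length [6]. It also includes every mixture of $T$ product distributions whose occurrence probabilities are below $1$: let $\theta$ have a single nonzero coordinate, which selects the component.

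For a classifier $H$, write $\pi=\Pr[y=1]$ and assume $\pi>0$. Its *error* is $\Pr[H\ne y]$, and its F-measure is

$$F(H)=\frac{2\Pr[H=1,\ y=1]}{\pi+\Pr[H=1]}=1-\frac{\Pr[H\ne y]}{\pi+\Pr[H=1]}.\tag{3}$$

So error at most $\varepsilon$ implies $F(H)\ge1-\varepsilon/\pi$.

PROBLEM FEW-DOCS. Let the documents follow an unknown $(T,L)$-topic model, and let their labels be given by an unknown rule list with at most $k$ terms, the *target*. Given $0<\varepsilon,\delta\le1/2$, find with probability at least $1-\delta$ a classifier with error at most $\varepsilon$, using as few documents as possible.

For the lower bounds we use the statistical query model [14], in the form introduced in [12]. A query is a predicate of $(d,y)$. If it holds with probability $u$, the oracle $\mathrm{VSTAT}(m)$ returns any number within

$$\max\{1/m,\ \sqrt{u(1-u)/m}\}$$

of $u$. This is the precision of an estimate from $m$ documents, so $m$ plays the role of the training set size. By (3), a genetic algorithm whose fitness values are computed from such estimates is a statistical query learner.

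## 3 Lift-Cover: An Algorithm to Solve FEW-DOCS

Like other covering algorithms [20], Lift-Cover appends terms to a list and sets aside the documents that contain them. Its distinctive step is to append certain terms *regardless of their precision*, because they co-occur unusually often with some other term. In a topic model, such terms betray a rare kind of document, and only a small total mass of them can ever be appended.

### 3.1 Parameters

The algorithm runs in $r$ *phases*, each with a set $Y$ of permitted labels. It has two modes.

- In the *layered mode*, for $D$-layer targets, $r=D$ and $\omega=\omega_D$. Phase $j$ permits only the label of layer $j$.
- In the *free mode*, for arbitrary targets, $r=1$, $\omega=2$ and $Y=\{0,1\}$.

We set

$$\Psi^*=T\ln(1+L),\qquad B=C\ln\frac{kr\Psi^*}{\varepsilon},\qquad\gamma=\frac{\varepsilon}{288B\Psi^*},\qquad\Lambda=\frac{144}{\gamma},$$

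$$\tau=\frac1{64\Lambda^5r^2k^{\omega}},\qquad\xi=\frac{\gamma\tau}2,\qquad\kappa=\frac{\gamma}{128B},\qquad R=\lceil\Psi^*/\kappa\rceil .$$

Since $\ln(4/\tau)\le O(1)+5\ln B+5\ln(kr\Psi^*/\varepsilon)$, a sufficiently large absolute constant $C$ ensures that

$$B\ge1+\ln(4/\tau).\tag{4}$$

Note that $\Lambda$ equals $T/\varepsilon$ up to logarithmic factors, and that $R=O(\Lambda^2)$.

### 3.2 Term Statistics

Let $W$ be the set of terms in the current list. A document is *open* if it contains no term of $W$. For distinct terms $t,t'$ and a label $b$, define

$$a(t)=\Pr[\text{open},\ t\in d],\qquad a(t,t')=\Pr[\text{open},\ t\in d,\ t'\in d],$$

$$\mathrm{err}_b(t)=\Pr[\text{open},\ t\in d,\ y\ne b].$$

These quantities vanish for $t\in W$ and never increase as the list grows.

Each phase has $R$ *rounds*. At the start of a round, every such quantity $u$ is estimated by a number $\hat u$ satisfying

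$$u/2-\xi\le\hat u\le2u+\xi.\tag{5}$$

By Chernoff bounds, a fresh sample of $O(\xi^{-1}\log(nrR/\delta))$ documents per round makes (5) hold throughout the run with probability at least $1-\delta$. Any answer of $\mathrm{VSTAT}(\lceil1/\xi\rceil)$ also satisfies (5).

We assume (5) until the end of Section 4. Since $\xi\le\tau/2$, it gives

$$\hat u\ge\tau\ \Rightarrow\ \hat u/4\le u\le3\hat u,\qquad\qquad u\ge4\tau\ \Rightarrow\ u/4\le\hat u\le3u.\tag{6}$$

### 3.3 Eligible Terms

A term $t\notin W$ is *frequent* if $\hat a(t)\ge\tau$. A frequent term is *eligible* in two cases.

- It is *pure* if $\widehat{\mathrm{err}}_b(t)\le\gamma\hat a(t)$ for some $b\in Y$. It then gets the label $b$ and the weight $w(t)=\hat a(t)$.
- It is *linked* if it is not pure and some other frequent term $t'$ satisfies
$$\hat a(t,t')\ge\tau\qquad\text{and}\qquad\frac{\hat a(t,t')}{\hat a(t)\,\hat a(t')}\ge\frac1\gamma .$$
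It then gets any label in $Y$ and the weight $w(t)=\hat a(t)/\gamma$.

The ratio in the second test is the *lift* of the pair, computed from unnormalized masses.

### 3.4 The Covering Algorithm

Figure 1 gives the whole procedure. In the layered mode, its output is a $D$-layer list.

> **Algorithm Lift-Cover**
>
> **Input:** $k,T,L,\varepsilon,\delta$ and the mode;
> **Output:** a rule list $H$.
>
> - Start with the empty list $H$.
> - **For** each of the $r$ phases, **repeat** $R$ times:
>   - obtain fresh estimates satisfying (5);
>   - determine the eligible terms, with their labels and weights;
>   - append eligible terms to $H$, in any order, until their total weight in this round reaches $1$ or none is left.
> - **Return** $H$.

**Fig. 1.** The covering process

## 4 Learning Process

The analysis has three steps. We first bound the error caused by the appended terms. We then show that every phase passes through a state in which all terms of substantial mass are impure and no pair of substantial mass has a large lift. Finally, we show that the target terms have little mass in such a state.

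### 4.1 Error of the Appended Terms

We measure how much of each topic the list has consumed. Let

$$\Phi_j=\frac1L+\sum_{t\in W}\varphi_j(t),\qquad\Psi=\sum_{j=1}^T\ln(L\Phi_j),\qquad g(t)=\sum_{j=1}^T\frac{\varphi_j(t)}{\Phi_j}.$$

These quantities appear only in the analysis. The potential $\Psi$ starts at $0$, never decreases and never exceeds $\Psi^*$.

For a set $A$ of new terms, write $g(A)$ and $w(A)$ for the sums over $A$. Because $\prod_j(1+x_j)\ge1+\sum_jx_j$ for $x_j\ge0$, appending $A$ increases the potential by

$$\Delta\Psi\ge\ln(1+g(A)).\tag{7}$$

**Proposition 1.** Let $t,t'\notin W$ be distinct. Then $a(t)\le g(t)$. If $a(t')\ge\tau/4$, then also

$$a(t,t')\le2B\,g(t)\,a(t').$$

*Proof.* Let $M=\max_j\theta_j\Phi_j$. Given $\theta$, a document is open with probability

$$o(\theta)=\exp\Big(-\sum_j\theta_j(\Phi_j-1/L)\Big)\le e^{1-M}.$$

For the inequality, keep only a maximizing index $j$ and use $\theta_j\le L$. By (2), we also have $p_t(\theta)\le Mg(t)$. Since $Me^{1-M}\le1$, we get $a(t)=\mathbb E[o\,p_t]\le g(t)$.

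For the pair, use conditional independence and split according to whether $M\le B$:

$$a(t,t')=\mathbb E[o\,p_t\,p_{t'}]\le g(t)\,\mathbb E[o\,p_{t'}M]\le g(t)\big(B\,a(t')+Be^{1-B}\big).$$

The last step uses that $Me^{1-M}$ is decreasing for $M\ge1$. By (4), $e^{1-B}\le\tau/4\le a(t')$. ∎

**Proposition 2.** An eligible term $t$ with label $b$ satisfies

$$\mathrm{err}_b(t)\le3\gamma\,w(t),\qquad w(t)\le\min\{12,\ 24B\,g(t)\}.$$

Moreover, the probability that a document contains a term of the final list and is misclassified is at most $\varepsilon/2$.

*Proof.* Suppose that $t$ is pure. By (5),

$$\mathrm{err}_b(t)\le2\gamma\hat a(t)+2\xi\le3\gamma w(t).$$

By (6) and Proposition 1, $w(t)\le4a(t)\le\min\{4,4g(t)\}$.

Suppose that $t$ is linked through $t'$. Then $\mathrm{err}_b(t)\le a(t)\le3\hat a(t)=3\gamma w(t)$. Also, by (6),

$$w(t)\le\frac{\hat a(t,t')}{\hat a(t')}\le\frac{12\,a(t,t')}{a(t')}.$$

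This is at most $12$. Since $a(t')\ge\tau/4$, Proposition 1 shows that it is also at most $24Bg(t)$.

The set $A$ appended in one round has $w(A)\le13$. By (7) and the inequality $\ln(1+x)\ge x/2$ on $[0,1]$,

$$\Delta\Psi\ge\ln\Big(1+\frac{w(A)}{24B}\Big)\ge\frac{w(A)}{48B}.$$

Hence the total weight appended during the run is at most $48B\Psi^*$.

A document classified by $t$ was open at the start of the round that appended $t$. The total error on such documents is therefore at most $3\gamma\cdot48B\Psi^*=\varepsilon/2$. ∎

### 4.2 Stable States

Put $\tau_0=4\tau$. We call the current list *stable* for $Y$ if, for all distinct terms $t,t'$ and all $b\in Y$,

$$a(t)\le\tau_0+\Lambda\,\mathrm{err}_b(t),\tag{8}$$

$$a(t,t')\le\tau_0+\Lambda\,a(t)\,a(t').\tag{9}$$

**Proposition 3.** In every phase, the list is stable at the end of some round.

*Proof.* Since $R\kappa\ge\Psi^*$, some round of the phase has $\Delta\Psi\le\kappa$. Let $A$ be the set that it appends. By (7), $g(A)\le2\kappa$, and so $w(A)\le48B\kappa<1$. This round therefore appends *every* eligible term.

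Use a tilde for quantities at the end of the round. Let $t$ satisfy $\tilde a(t)\ge\tau_0$. Then $t$ was not appended and was frequent, so it was neither pure nor linked. By Proposition 1, it has lost little mass:

$$a(t)-\tilde a(t)\le\sum_{s\in A}a(s,t)\le4B\kappa\,a(t)=\frac{\gamma}{32}\,a(t).\tag{10}$$

For $b\in Y$ we have $\widehat{\mathrm{err}}_b(t)>\gamma\hat a(t)\ge\gamma a(t)/4$. Since $\xi\le\gamma a(t)/8$, (5) gives $\mathrm{err}_b(t)\ge\gamma a(t)/16$. By (10), the value at the end of the round is still at least $\gamma a(t)/32$. This proves (8) for $t$. For all other terms, (8) is trivial.

Now let $\tilde a(t,t')\ge\tau_0$. Both terms were frequent, $\hat a(t,t')\ge\tau$, and $t$ was not eligible. By (6) and (10),

$$\tilde a(t,t')\le4\hat a(t,t')<\frac{4\hat a(t)\hat a(t')}{\gamma}\le\frac{36\,a(t)a(t')}{\gamma}\le\frac{144\,\tilde a(t)\tilde a(t')}{\gamma}.$$

This proves (9). ∎

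### 4.3 Mass of the Target Terms

**Proposition 4.** At the end of the run, the sum of $a(t)$ over all target terms is at most $\varepsilon/2$.

*Proof.* *Layered mode.* Let $\omega_0=0$, so that $\omega_{j+1}=1+\omega_j/2$ for all $j\ge0$. Define

$$\sigma_j=(2\Lambda j)^2\,\tau_0\,k^{\omega_j}.$$

The choice of $\tau$ gives $\sigma_j\le1/(4\Lambda^3)\le\varepsilon/2$ for $j\le D$. We show by induction that, after phase $j$, the sum of $a(t)$ over $P_1\cup\dots\cup P_j$ is at most $\sigma_j$. The case $j=0$ is trivial.

Consider a stable state in phase $j+1$. Let $b$ be the label of this phase and $\sigma=\sigma_j$, and put

$$K=\sum_{t\in P_{j+1}}a(t),\qquad I=\sum_{t\in P_{j+1}}\mathrm{err}_b(t).$$

Let $S$ be the event that a document is open and contains a term of an earlier layer. Then $\Pr[S]\le\sigma$. An open document that contains a term of $P_{j+1}$ and has $y\ne b$ lies in $S$. We claim that

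$$I\le2k\sqrt{\sigma\tau_0}+\sqrt{\Lambda\sigma}\,K.\tag{11}$$

First suppose that $\sigma\le k^2\tau_0$. Let $X$ count the terms of $P_{j+1}$ in an open document, with $X=0$ on all other documents. By (9),

$$\mathbb E[X(X-1)]\le k^2\tau_0+\Lambda K^2.$$

Since $X\le1+\sqrt{X(X-1)}$, the Cauchy–Schwarz inequality gives

$$I\le\mathbb E[X\mathbf 1_S]\le\sigma+\sqrt{\sigma(k^2\tau_0+\Lambda K^2)}.$$

This implies (11), because $\sigma\le k\sqrt{\sigma\tau_0}$.

Next suppose that $\sigma>k^2\tau_0$. Sum (9) over the pairs consisting of a term of $P_{j+1}$ and a term of an earlier layer. We get $I\le k^2\tau_0+\Lambda\sigma K$. This again implies (11), because $\Lambda\sigma\le1$.

Summing (8) gives $K\le k\tau_0+\Lambda I$. Substituting (11) and using $\Lambda^3\sigma\le1/4$, we obtain

$$K\le2k\tau_0+4\Lambda k\sqrt{\sigma_j\tau_0}=2k\tau_0+8\Lambda^2j\,\tau_0\,k^{\omega_{j+1}}.$$

Consequently,

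$$\sigma_j+K\le(4\Lambda^2j^2+8\Lambda^2j+2)\,\tau_0k^{\omega_{j+1}}\le\sigma_{j+1}.$$

Later rounds can only decrease the masses, so the induction is complete.

*Free mode.* Consider a stable state, and let $(t_1,b_1),(t_2,b_2),\dots$ be the target. A document that contains $t_i$ and has $y\ne b_i$ must contain an earlier target term. By (8) and (9),

$$a(t_i)\le\tau_0+\Lambda\sum_{l<i}a(t_i,t_l)\le\Lambda k\tau_0+\Lambda^2a(t_i)\sum_{l<i}a(t_l).$$

We show by induction that $a(t_i)\le2\Lambda k\tau_0$. If this holds for all $l<i$, the last sum is at most $2\Lambda k^2\tau_0=1/(8\Lambda^4)$. The inequality above then gives the bound for $i$. The total is at most $1/(8\Lambda^4)\le\varepsilon/2$. ∎

**Theorem 1.** Suppose that documents follow a $(T,L)$-topic model and are labeled by a rule list with at most $k$ terms. Run Lift-Cover in the free mode ($r=1$, $\omega=2$) or, if the target is a $D$-layer list, in the layered mode ($r=D$, $\omega=\omega_D$). Then, with probability at least $1-\delta$, its output has error at most $\varepsilon$ and F-measure at least $1-\varepsilon/\pi$. It uses

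$$O\big(k^{\omega}\,r^3\Lambda^8\log(nr\Lambda/\delta)\big)$$

documents and $O(n^2)$ operations per document, where

$$\Lambda=O\Big(\frac{T\log L}{\varepsilon}\,\log\frac{kr\Psi^*}{\varepsilon}\Big).$$

It can instead be run with $O(n^2r\Lambda^2)$ queries to $\mathrm{VSTAT}(m)$, where $m=O(k^\omega r^2\Lambda^6)$.

*Proof.* Documents containing a term of the output contribute at most $\varepsilon/2$ to the error, by Proposition 2. Every other document receives the label $0$. This is wrong only if the document contains a target term, which has probability at most $\varepsilon/2$ by Proposition 4. The F-measure bound follows from (3). The resource bounds follow from Section 3.2, since there are $rR=O(r\Lambda^2)$ rounds and $1/\xi=O(k^\omega r^2\Lambda^6)$. ∎

## 5 A Matching Lower Bound

Throughout this section and the next, $D\ge2$ is fixed, $k$ tends to infinity and $s=\lfloor k/D\rfloor$. Implied constants may depend on $D$.

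### 5.1 Hard Corpora

The target has $D$ layers of $s$ terms each. Write $b_j$ for the label of layer $j$. We first describe the target terms and then hide them in a larger vocabulary.

Each document has a single topic, which is $j$ with probability $\eta_j$. We require

$$\eta_D=1-o(1),\qquad s^{\Omega(1)}\le\eta_{j+1}/\eta_j\le s/8\quad(j<D).\tag{12}$$

In topic $j$, the target terms occur independently, as follows.

- Each term of layer $j$ has probability $u_j$, where $1-(1-u_j)^s=f_j$.
- If $j<D$, each term of layer $j+1$ has probability $\beta_{j+1}=2\eta_{j+1}u_{j+1}/\eta_j$.
- All other target terms are absent.

We take $f_j=3/4$ for $j<D$. Put $\pi_j=3/4$ if $b_j=1$ and $\pi_j=1/4$ otherwise, and define $f_D$ by

$$\sum_{j<D}\eta_j\pi_j+\eta_Df_D=1/2.$$

Then $f_D=1/2+o(1)$, so $u_j=\Theta(1/s)$ and $u_j\le(\ln4)/s$. By (12), $\beta_{j+1}\le1/2$.

**Proposition 5.** We have $\Pr[y=1]=1/2\pm\exp(-s^{\Omega(1)})$. A term of layer $1$ has probability $\rho_1=\eta_1u_1$. A term of layer $j\ge2$ has probability $\rho_j=3\eta_ju_j$, split equally between the two labels.

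*Proof.* In topic $j<D$, the label is $b_j$ with probability $3/4$, because some term of layer $j$ occurs. Otherwise it is $b_{j+1}$, unless no term of layer $j+1$ occurs either. This exception has probability at most $(1-\beta_{j+1})^s\le\exp(-s^{\Omega(1)})$. In topic $D$, the label is $1$ with probability $f_D$. The first claim now follows from the choice of $f_D$.

A term of layer $1$ occurs only in topic $1$. A term of layer $j\ge2$ has mass $\eta_ju_j$ in topic $j$, all of it labeled $b_j$. It has mass $2\eta_ju_j$ in topic $j-1$, of which three quarters is labeled $b_{j-1}$ and one quarter $b_j$. Each label therefore receives $\frac32\eta_ju_j$. ∎

The vocabulary consists of $Ds$ *groups* of $N$ terms, one group for each position in the target. Let $G$ be the set of groups. A *key* $z\in[N]^G$ selects the target term in each group. The other terms are *decoys*. A decoy in a group of layer $j$ occurs with probability $\rho_j$, independently of everything else.

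Call the resulting distribution of labeled documents $\mu_z$. Its documents follow a mixture of $D$ product distributions with occurrence probabilities at most $1/2$. This is a $(D,n)$-topic model, where $n=DsN$.

In the *reference distribution* $Q$, all terms occur independently with their probabilities $\rho_j$, and $y$ is an independent fair bit. It does not depend on the key.

### 5.2 Small Sets of Terms

For the rest of this section, let

$$\nu=s^{-\omega_D},\qquad\eta_j=s^{\omega_j-\omega_D}\quad(j<D),\qquad N=k^{18}.$$

Condition (12) holds because $\omega_{j+1}-\omega_j=2^{-j}$. Moreover,

$$\rho_1=\Theta(\nu),\qquad k^{-3}\le\rho_j=O(1/s),\qquad\beta_{j+1}=\Theta(s^{-\omega_j/2}).$$

Let $x\in\{0,1\}^G$ record which target terms occur.

**Proposition 6.** For every $Z\subseteq G$, the laws of $(x_Z,y)$ under $\mu_z$ and under $Q$ have total variation distance $O((|Z|+1)^2\nu)$.

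*Proof.* In topic $j<D$, each target term has probability $O(s^{-\omega_j/2})$. So this topic contributes $O(\eta_js^{-\omega_j})=O(\nu)$ to the probability that two given target terms occur together. In topic $D$, and under $Q$, that probability is $O(s^{-2})=O(\nu)$. Hence, under either law, the outcomes with at least two ones in $x_Z$ have total probability $O(|Z|^2\nu)$.

By Proposition 5, the probability of $\{x_g=1,\ y=b\}$ differs by $O(\nu)$ between the two laws. Under either law, requiring that $g$ be the only one in $x_Z$ changes this probability by $O(|Z|\nu)$. So the outcomes with exactly one term contribute $O(|Z|^2\nu)$ to the distance.

The probability of $\{x_Z=0,\ y=b\}$ is obtained by subtracting all the above from $\Pr[y=b]$. The latter differs by $O(\nu)$ between the two laws. ∎

### 5.3 Arbitrary Queries

We now pass from small sets of terms to predicates of the whole document. The proof uses the standard decomposition of a large set into a few fixed coordinates and a well-spread remainder [13, 23].

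**Proposition 7.** There is a constant $C_D$ with the following property. For every integer $h\ge1$ and every predicate $\psi$, all but a fraction $2N^{-h/2}$ of the keys satisfy

$$\big|\Pr\nolimits_{\mu_z}[\psi]-\Pr\nolimits_Q[\psi]\big|\le C_D\,h^2\nu.$$

*Proof.* Let $\mathcal K$ be the set of keys for which the difference exceeds $C_Dh^2\nu$. Negative differences are treated symmetrically. Suppose that $\mathcal K$ has density greater than $N^{-h/2}$.

Choose a largest $Z\subseteq G$ admitting an assignment $z^*$ with

$$\Pr_{z\in\mathcal K}[z_Z=z^*]\ge N^{-|Z|/2}.$$

The empty set qualifies. The left-hand side is at most $N^{-|Z|+h/2}$, so $|Z|\le h$.

Let $\mathcal K'=\{z\in\mathcal K:z_Z=z^*\}$. By maximality, for a uniform $z\in\mathcal K'$ and any $A\subseteq G\setminus Z$, each value of $z_A$ has probability at most $N^{-|A|/2}$. Let $\bar\mu$ be the average of $\mu_z$ over $\mathcal K'$.

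The law of $(x,y)$ is the same for all keys. Condition on its value. For a key $z$, the terms in the groups outside $Z$ then have the following density with respect to $Q$:

$$\ell_z(d)=\prod_{g\notin Z}\frac{\mathbf 1[\text{the indicator of term }z_g\text{ of group }g\text{ equals }x_g]}{Q_g(x_g)}.$$

Here $Q_g(x_g)\ge k^{-3}$ is the reference probability of that value.

A group where two keys $z,z'$ differ contributes the factor $1$ to $\mathbb E_Q[\ell_z\ell_{z'}]$. A group where they agree contributes at most $k^3$. Averaging over independent $z,z'\in\mathcal K'$ gives

$$\mathbb E_Q\big[(\mathbb E_z\ell_z)^2\big]\le\sum_{A\subseteq G\setminus Z}k^{3|A|}N^{-|A|/2}\le(1+k^{-6})^k\le1+2k^{-5}.$$

By Cauchy–Schwarz, the conditional law of these groups under $\bar\mu$ is within distance $k^{-2}\le\nu$ of their law under $Q$. This holds for every value of $(x,y)$.

Therefore $\bar\mu$ is within $\nu$ of the distribution that places $(x_Z,y)$ at the positions given by $z^*$ and draws all other terms from $Q$. By Proposition 6, that distribution is within $O(h^2\nu)$ of $Q$.

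On the other hand, every key in $\mathcal K'$ gives $\psi$ an excess greater than $C_Dh^2\nu$, and hence so does $\bar\mu$. For a sufficiently large $C_D$, this is a contradiction. ∎

**Theorem 2.** Fix $D\ge2$ and $0<\zeta<1$. For all large $k$ there is a vocabulary of size $n\le k^{19}$ with the following property. Consider any randomized learner making at most $2^{k^{\zeta/3}}$ queries to $\mathrm{VSTAT}(m)$, where $m\le k^{\omega_D-\zeta}$. There are a $(D,n)$-topic model, a $D$-layer target with at most $k$ terms and $\pi=1/2\pm o(1)$, and a valid oracle, such that with probability $1-o(1)$ the output $H$ satisfies

$$\Pr[H\ne y]\ge1/2-o(1),\qquad F(H)\le2/3+o(1).$$

The classifier $H$ may have any form.

*Proof.* Take $h=\lceil k^{\zeta/3}\rceil$. For large $k$, we have $C_Dh^2\nu\le1/m$. Let the oracle return the probability under $Q$ whenever this is a valid answer, and the true probability otherwise.

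Fix the random choices of the learner, and consider its run on the answers given by $Q$. This run does not depend on the key. Apply Proposition 7 to its queries and to the predicates $\{H=1\}$ and $\{H=1,\ y=1\}$, where $H$ is its output. All but a fraction $2(2^h+2)N^{-h/2}=o(1)$ of the keys satisfy every resulting bound.

For each such key, the actual run coincides with the reference run. With $v=\Pr_Q[H=1]$, we then have

$$\Pr[H=1]=v\pm o(1),\qquad\Pr[H=1,\ y=1]=v/2\pm o(1).$$

The error is thus $1/2\pm o(1)$. By (3), $F(H)=v/(v+1/2)\pm o(1)\le2/3+o(1)$.

Averaging over the random choices and the keys, some key makes this happen with probability $1-o(1)$. ∎

The value $2/3$ is what one obtains by accepting every document. On these corpora $T=D$ and $L=n\le k^{19}$, so for constant $\varepsilon$ Theorem 1 succeeds with $m=k^{\omega_D}\,\mathrm{polylog}(k)$. The exponent $\omega_D$ is therefore exact for statistical query learners with polynomially many queries. Taking $D$ large shows that the exponent $2$ of the free mode is exact as well.

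## 6 Lift-Cover vs. Greedy Covering

A *one-term covering learner* builds a rule list by appending terms, and outputs that list. At any moment it may query $a(t)$, $\mathrm{err}_b(t)$ and $\Pr[\text{open},\ y=b]$ for its current list, for any $t$ and $b$. The number of queries and the computing time are unrestricted.

This class includes covering learners that choose the next term by precision, Information Gain, Chi Square or gain in F-measure, computed from these statistics. It does not include learners that revise their earlier choices.

**Theorem 3.** For every fixed $D\ge2$ there is $c>0$ such that, for all large $k$, some vocabulary of size $n\le k^{D+2}$ has the following property. For every one-term covering learner using $\mathrm{VSTAT}(m)$ with $m\le ck^D$, there are a topic model, a target and an oracle for which the conclusion of Theorem 2 holds.

*Proof.* Use the corpora of Section 5.1 with $\eta_j=(8/s)^{D-j}$ for $j<D$, and $N=k^{D+1}$. Condition (12) holds. Every term has probability at least $\rho_1=\Theta(k^{-D})$. Choose $c$ so that $1/m\ge2\rho_1$, and use the same oracle as before.

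Fix the random choices of the learner, and consider its run on the answers given by $Q$. Let $M=\lceil\rho_1^{-1}\ln(1/\rho_1)\rceil$. For all but a fraction $M/N=o(1)$ of the keys, the first $M$ terms that it appends are decoys. (If it appends fewer, then all of them are.) Fix such a key.

While the list contains only decoys, being open is independent of the label and of all terms outside the list. By Proposition 5, every reference answer is then within $2\rho_1$ of the truth.

After $M$ terms, the open documents have probability at most $(1-\rho_1)^M\le\rho_1$ under both distributions. All subsequent reference answers are therefore valid too, and the actual run is the reference run.

Outside an event of probability at most $\rho_1$, the output agrees with a function of the decoys. Such a function is independent of $y$. The proof now concludes as in Theorem 2. ∎

For classifiers of the form (1), the gap is $k^2$ against $k^{3/2}$. For deeper lists it grows without bound, since $\omega_D<2$.

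## 7 Relation to Other Inductive Rule Learners

Rivest [20] introduced decision lists and learned them by covering, with a sample size polynomial in $n$. For a single layer, Winnow [17] already achieves $O(k\log n)$. Dhagat and Hellerstein [10] gave an algorithm with few examples for a bounded number of alternations, and Nevo and El-Yaniv [18] improved on their bound. For unrestricted lists, Klivans and Servedio [16] obtained the bound in Table 1, and Servedio, Tan and Thaler [22] refined the trade-off with running time. These results hold for all distributions. Theorem 1 gives smaller bounds under the topic-model assumption.

**Table 1.** Dependence of the number of documents on $k$, at constant error. Logarithmic factors and factors polynomial in $T$ and $D$ are omitted.

| Method | Documents drawn from | Time | Form (1) | $D$ layers | Any list |
|---|---|---|---|---|---|
| Exhaustive search [8] | any distribution | $n^{O(k)}$ | $k$ | $k$ | $k$ |
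| Nevo and El-Yaniv [18] | any distribution | polynomial for fixed $D$ | $k^2$ | $k^D$ | |
| Klivans and Servedio [16] | any distribution | $n^{\tilde O(k^{1/3})}$ | | | $2^{\tilde O(k^{1/3})}$ |
| Lift-Cover | topic model | polynomial | $k^{3/2}$ | $k^{2-2^{1-D}}$ | $k^2$ |

Lift-Cover never estimates the topics. It therefore needs neither the anchor words of [2] nor the running time exponential in $T$ of the mixture-learning algorithm of [11]. Lift is a classical measure of association [9]. Discarding data that create abnormal second moments is also the idea behind outlier removal, as in [15]. Here the data are discarded by ordinary rules, which preserves conditional independence and permits the potential argument of Section 4.1.

On the negative side, Servedio [21] obtained gaps between sample and computational complexity for specially constructed classes, under cryptographic assumptions. Blanc, Koch, Strassle and Tan [5] obtained such gaps from worst-case assumptions, and name decision lists as a class where a gap has long been conjectured. Theorem 2 establishes one, with its exact exponent under topic models, in the statistical query model.

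Our hard corpora combine two known ideas. Canceling the effect of one layer by the preceding layer is in the spirit of Beigel's lower bound [3]. Hiding a dense block below the level at which pairs reveal it is familiar from planted subgraph problems [1, 4].

## 8 Conclusions

We have presented Lift-Cover, a polynomial-time algorithm for inducing rule lists from noise-free documents generated by an unknown topic model. It needs $\tilde O(k^{3/2})$ documents for rules with positive and negative terms, $\tilde O(k^{2-2^{1-D}})$ for $D$ layers, and $\tilde O(k^2)$ for arbitrary lists. These exponents are optimal for statistical query learners with polynomially many queries. In that model, attribute interaction does explain an advantage over one-term covering, and pairs of terms already give the best possible exponent.

Several limitations remain. The upper bound assumes conditional independence, which overlapping n-grams violate. Its dependence on $T$ and $1/\varepsilon$ has not been optimized, and the induced list may be much longer than the target. The lower bounds concern estimated statistics, so they do not apply to a genetic algorithm that exploits exact fitness values on a fixed training set. We have not determined whether exponent $3/2$ is attainable in polynomial time for classifiers of the form (1) under arbitrary distributions.

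## References

1. Applebaum, B., Barak, B., Wigderson, A.: Public-key cryptography from different assumptions. In: Proc. STOC (2010)
2. Arora, S., Ge, R., Moitra, A.: Learning topic models: going beyond SVD. In: Proc. FOCS (2012)
3. Beigel, R.: Perceptrons, PP, and the polynomial hierarchy. Computational Complexity 4, 339–349 (1994)
4. Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., Vijayaraghavan, A.: Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In: Proc. STOC (2010)
5. Blanc, G., Koch, C., Strassle, C., Tan, L.-Y.: Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222 (2025)
6. Blei, D.M., Ng, A.Y., Jordan, M.I.: Latent Dirichlet allocation. Journal of Machine Learning Research 3, 993–1022 (2003)
7. Blum, A.: Learning Boolean functions in an infinite attribute space. In: Proc. STOC (1990)
8. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Information Processing Letters 24(6), 377–380 (1987)
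9. Brin, S., Motwani, R., Silverstein, C.: Beyond market baskets: generalizing association rules to correlations. In: Proc. SIGMOD (1997)
10. Dhagat, A., Hellerstein, L.: PAC learning with irrelevant attributes. In: Proc. FOCS (1994)
11. Feldman, J., O'Donnell, R., Servedio, R.A.: Learning mixtures of product distributions over discrete domains. SIAM Journal on Computing 37(5) (2008)
12. Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S.S., Xiao, Y.: Statistical algorithms and a lower bound for detecting planted cliques. Journal of the ACM 64(2) (2017)
13. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM Journal on Computing 45(5) (2016)
14. Kearns, M.: Efficient noise-tolerant learning from statistical queries. Journal of the ACM 45(6), 983–1006 (1998)
15. Klivans, A.R., Long, P.M., Servedio, R.A.: Learning halfspaces with malicious noise. Journal of Machine Learning Research 10, 2715–2740 (2009)
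16. Klivans, A.R., Servedio, R.A.: Toward attribute efficient learning of decision lists and parities. Journal of Machine Learning Research 7, 587–602 (2006)
17. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 285–318 (1988)
18. Nevo, Z., El-Yaniv, R.: On online learning of decision lists. Journal of Machine Learning Research 3, 271–301 (2002)
19. Pietramala, A., Policicchio, V.L., Rullo, P., Sidhu, I.: A genetic algorithm for text classification rule induction. In: ECML PKDD 2008, Part II. LNAI, vol. 5212, pp. 188–203. Springer (2008)
20. Rivest, R.L.: Learning decision lists. Machine Learning 2, 229–246 (1987)
21. Servedio, R.A.: Computational sample complexity and attribute-efficient learning. Journal of Computer and System Sciences 60(1), 161–178 (2000)
22. Servedio, R.A., Tan, L.-Y., Thaler, J.: Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In: Proc. COLT (2012)
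23. Unruh, D.: Random oracles and auxiliary input. In: Proc. CRYPTO (2007)
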